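# DECOMPOUNDING IS WELL POSED: A GLOBAL INVERSE FUNCTION THEOREM FOR RANDOM SUMS IN THE KOLMOGOROV METRIC

Claude

*Autonomous unpublished manuscript*

We show that, for intensities at most $\lambda$, the jump measure of a compound Poisson distribution is a Lipschitz function of that distribution in the unweighted Kolmogorov metric. Nothing is assumed about the jump law. The constant is of order at most $(1+\lambda)e^{2\lambda}$, and the exponent is optimal. Analogous inequalities, with constants free of the dimension, hold for the rectangle and convex set metrics on $\mathbb R^d$. For a known counting distribution with finite mean, the inverse is Lipschitz if and only if the generating function has no critical point in the closed unit disc. In the Poisson case, given a strict upper bound for the intensity, the inverse extends to a globally defined Lipschitz functional that is tangentially Hadamard differentiable on the model. Uniform error bounds and functional limit theorems can therefore be transferred from estimators of the compound distribution, whatever the sampling scheme.

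*AMS subject classifications.* Primary 62G05, 60E07; secondary 62G20, 62G35.
*Key words and phrases.* Compound distributions, inverse problems, stability, plug-in principle, Wiener–Hopf factorization, delta method.

## 1. Introduction.

An insurer often knows the total amount claimed in a period but not the individual claims, and the operator of a queue may know how much work has arrived but not in which batches. If arrivals are Poisson with rate $\lambda$ and the individual amounts are independent with distribution $P$, where $P(\{0\})=0$, then the total has distribution

$$Q=e^{-\lambda}\sum_{k=0}^\infty\frac{\nu^{\star k}}{k!},\qquad \nu=\lambda P. \tag{1}$$

Decompounding is the recovery of the jump measure $\nu$ from an approximation to $Q$.

Buchmann and Grübel (2003) approached this problem by inverting (1) and differentiating the inverse. For integer claims they could work in total variation. General data approximate $Q$ only in a weaker sense, typically in the supremum distance of distribution functions, and here their inversion series requires a weight. For positive claims and known $\lambda$ they measure the error at $x$ after multiplication by $e^{-\tau x}$, where $\int e^{-\tau x}\nu(dx)<\log 2$. They conclude by observing that whether decompounding is ill posed depends on the topologies chosen. This leaves the most natural case open: is the problem well posed if the ordinary Kolmogorov metric is used on both sides?

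Later work has gone around this question. Bøgsted and Pitts (2010) extended the weighted theory to other counting distributions. Nickl and Reiß (2012) and Coca (2018) used Fourier methods to prove unweighted Donsker theorems, with limits that attain the information bound of Trabs (2015). The first of these needs moment and regularity conditions and excludes a neighborhood of the origin. The second needs a logarithmic moment, regularly spaced atoms, and a continuous part that has a density and a logarithmic modulus of continuity. Both concern particular estimators computed from independent observations, and neither gives a modulus of continuity for the inverse of (1). Gugushvili, Mariucci and van der Meulen (2020) have a stability estimate for integer claims, but in total variation. For the direct problem, by contrast, an analytic theory in supremum norms has long been available [Pitts (1994), Beutner and Zähle (2016)].

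The difficulty is that the problem is not local. Distributions that are close in the Kolmogorov metric may be far apart in total variation, and their characteristic functions may differ substantially at high frequencies. Once $\lambda\ge\pi$ the function $e^{\lambda(z-1)}$ is not one-to-one on the closed unit disc. At such frequencies, two quite different claim distributions can then produce the same compound transform.

We show that the inverse is nevertheless globally Lipschitz, for every bound on the intensity and with no condition on the claims. The inequality holds in all dimensions and for a large family of metrics. It leads to a global inverse function theorem for random sums with general counts, and to a differentiable decompounding functional in the unweighted norm. As these results are deterministic, they apply equally to dependent or contaminated data.

The results are stated in Section 2. Section 3 gives an algorithm for positive claims and some applications. Sections 4–6 contain the proofs, and Section 7 discusses the assumptions and the limits of the results.

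## 2. Main results.

We work in the Banach algebra of complex Borel measures on $\mathbb R^d$, with convolution $\star$, total variation norm $\|\cdot\|_1$ and unit $\delta=\delta_0$. Exponentials and logarithms of measures are defined by their power series. We write $f\mu$ for the measure with $\mu$-density $f$, and $\mu^\circ=\mu-\mu(\{0\})\delta$.

A *rectangle* is a product of intervals, which may be degenerate or unbounded. A *slab* is a set $\{x:u\cdot x\in I\}$ with $u\in\mathbb R^d$ and $I$ an interval. A class $\mathcal A$ of Borel sets is *admissible* if it contains $\mathbb R^d$, is invariant under translations and is closed under intersection with rectangles. For such a class put

$$\|\mu\|=\sup_{A\in\mathcal A}|\mu(A)|.$$

Examples are the rectangles, the convex Borel sets, and the unions of at most $k$ sets of either kind. For the intervals in $\mathbb R$ we write $\|\mu\|_K$ and speak of the Kolmogorov norm. It lies between the supremum norm of the distribution function of $\mu$ and twice that norm.

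Since $\mathcal A$ is translation invariant and contains $\{0\}$,

$$\|\mu\|\le\|\mu\|_1,\qquad \|\alpha\star\mu\|\le\|\alpha\|_1\|\mu\|,\qquad\|\mu^\circ\|\le2\|\mu\|. \tag{2}$$

Writing $f=\int_0^1 1_{\{f>s\}}\,ds$ we also see that

$$\|f\mu\|\le\|\mu\|\quad\text{if }0\le f\le1\text{ and the sets }\{f>s\},\ 0<s<1,\text{ are rectangles.} \tag{3}$$

If $\mathcal A$ is closed under intersection with slabs, then slabs are allowed in (3) too.

Let $\mathcal N_\lambda$ be the set of real signed measures $\nu$ with $\nu(\{0\})=0$ and $\|\nu\|_1\le\lambda$. On this set define

$$\Psi(\nu)=\exp\big(\nu-\nu(\mathbb R^d)\delta\big).$$

For $\nu\ge0$ this is (1). The convolution inverse of $\Psi(\nu)$ is $\Psi(-\nu)$, and $\|\Psi(\pm\nu)\|_1\le e^{2\lambda}$.

**THEOREM 1.** *Let $\mathcal A$ be admissible and $\lambda>0$. Then*

$$\|\nu-\nu'\|\le L(\lambda)\,\|\Psi(\nu)-\Psi(\nu')\|\qquad\text{for all }\nu,\nu'\in\mathcal N_\lambda, \tag{4}$$

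*with the following constants, which do not depend on $d$.*

(a) *In all cases we may take $L(\lambda)=5e^{34\lambda}$.*

(b) *If $\mathcal A$ is closed under intersection with slabs, we may take $L(\lambda)=8(1+2\lambda)e^{2\lambda}$. This covers the Kolmogorov norm on $\mathbb R$ and the convex sets in $\mathbb R^d$.*

(c) *For the Kolmogorov norm and nonnegative measures on $(0,\infty)$, the smallest possible constant lies between $\frac12e^{2\lambda}$ and $60e^{2\lambda}$.*

For $\nu,\nu'\ge0$, differentiation along the segment joining them gives $\|\Psi(\nu)-\Psi(\nu')\|\le2\|\nu-\nu'\|$. Compounding is thus bi-Lipschitz when the intensity is bounded. If $\nu=\lambda P$ and $\nu'=\lambda'P'$, then $|\lambda-\lambda'|\le\|\nu-\nu'\|$ and $\|P-P'\|\le2\|\nu-\nu'\|/\lambda$, so (4) controls both the rate and the claim distribution.

We next allow general counts and $k$ types of claims. Let

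$$\Phi_j(z)=\sum_{n\in\mathbb N_0^k}c_{j,n}z_1^{n_1}\cdots z_k^{n_k},\qquad j=1,\dots,m,$$

where $c_{j,n}\ge0$ and $\sum_n(1+n_1+\dots+n_k)c_{j,n}<\infty$. For a tuple $P=(P_1,\dots,P_k)$ of probability distributions, $\Phi_j(P)$ denotes the corresponding convolution series. If $c_{j,n}$ is the probability of seeing a label $j$ and having $n_r$ claims of type $r$, then these measures describe the joint law of the label and the total. The case $k=m=1$ is that of an ordinary random sum whose count has finite mean.

**THEOREM 2.** *The following are equivalent.*

(i) *The Jacobian $D\Phi(z)$ has rank $k$ at every $z\in\mathbb C^k$ with $\max_r|z_r|\le1$.*

(ii) *There is a constant $L$, depending only on $\Phi$, such that*

$$\max_r\|P_r-P_r'\|\le L\max_j\|\Phi_j(P)-\Phi_j(P')\| \tag{5}$$

*for all $d$, all admissible $\mathcal A$ and all tuples $P,P'$ of distributions on $\mathbb R^d$.*

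(iii) *For some $L$, (5) holds in the Kolmogorov norm for all tuples of distributions on $(0,\infty)$.*

Condition (i) is purely local. The map $\Phi$ need not be one-to-one on the polydisc, yet the map it induces on distributions has a global Lipschitz inverse.

We return to the Poisson case. An estimate of $Q$ will rarely lie in the range of $\Psi$, so the inverse has to be extended. Regard real measures as elements of $\ell^\infty(\mathcal A)$, the bounded real functions on $\mathcal A$ with the supremum norm $\|\cdot\|$. Fix $R>0$ and let $L=L(R)$ be the constant in Theorem 1(a), or in (b) where that applies. We call $\Lambda:\ell^\infty(\mathcal A)\to\ell^\infty(\mathcal A)$ a *decompounding functional* if

$$\|\Lambda(H)-\nu\|\le3L\,\|H-\Psi(\nu)\|\qquad\text{for all }H\in\ell^\infty(\mathcal A),\ \nu\in\mathcal N_R. \tag{6}$$

By (4) and the triangle inequality, a permissible value for $\Lambda(H)$ is any element of $\mathcal N_R$ that minimizes $\|H-\Psi(\cdot)\|$ up to a factor 2.

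Let $D_0$ be the closure in $\ell^\infty(\mathcal A)$ of the real measures with total mass zero. For the Kolmogorov norm, passing to distribution functions identifies $D_0$ with the space of all càdlàg functions that vanish at $\pm\infty$. By (2), the map

$$T_\nu h=\big(\Psi(-\nu)\star h\big)^\circ$$

extends to a linear operator on $D_0$, of norm at most $2e^{2R}$ if $\nu\in\mathcal N_R$.

**THEOREM 3.** *For every admissible $\mathcal A$ there is a decompounding functional that is $L$-Lipschitz on all of $\ell^\infty(\mathcal A)$. Every decompounding functional is Hadamard differentiable, tangentially to $D_0$, at each $Q=\Psi(\nu)$ with $\nu\in\mathcal N_R$ and $\|\nu\|_1<R$. The derivative is $T_\nu$.*

Let $H_n$ be any estimators such that $r_n(H_n-Q)$ converges in distribution to a tight element $Z$ of $D_0$, with $r_n\to\infty$. The delta method [van der Vaart and Wellner (1996), Theorem 3.9.4] then gives

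$$r_n\big(\Lambda(H_n)-\nu\big)\to T_\nu Z\qquad\text{in distribution in }\ell^\infty(\mathcal A). \tag{7}$$

For independent observations the linearization is much more accurate than (7) requires, and it is so uniformly over all claim distributions. Here $E^*$ denotes outer expectation.

**THEOREM 4.** *Let $d=1$, let $R>1$ and let $\Lambda$ be a decompounding functional for the Kolmogorov norm. Let $Q_n$ be the empirical distribution of $n$ independent observations from $Q=\Psi(\nu)$, where $\nu\in\mathcal N_{R-1}$ is nonnegative. Then*

$$E^*\big\|\Lambda(Q_n)-\nu-T_\nu(Q_n-Q)\big\|_K\le\frac{C_R}{n}\qquad\text{for all }n\in\mathbb N,$$

*with a constant $C_R$ that depends only on $R$.*

## 3. Algorithmic aspects and examples.

Minimizing $\|H-\Psi(\nu)\|$ is not a convex problem. For positive claims, stable inversion can instead be achieved by a short sequence of convex problems, and no bound on the intensity has to be supplied.

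For a measure $\mu$ on $[0,\infty)$ let $\mu_\tau=e^{-\tau x}\mu$ and $\mu_\infty=\mu(\{0\})\delta$. Let $H$ be a distribution on $[0,\infty)$ with $H(\{0\})>0$, and put $k=\max\{1,\lceil-5\log H(\{0\})\rceil\}$. Choose $0=\tau_0<\dots<\tau_k=\infty$ with $H_{\tau_j}(\mathbb R)=e^{-j/5}$ for $j<k$. For $j=1,\dots,k$ let $\hat S_j$ minimize

$$r_j(S)=\big\|H_{\tau_{j-1}}-(\delta+S)\star H_{\tau_j}\big\|_K \tag{8}$$

over the nonnegative measures $S$ on $(0,\infty)$ with mass at most $1/2$, up to an additive error $\eta\ge0$. The output is

$$\hat\nu=\sum_{j=1}^k\log(\delta+\hat S_j).$$

**PROPOSITION 5.** *Let $\nu\ge0$ be a measure on $(0,\infty)$ with mass $\lambda$, and suppose that $\varepsilon:=\|H-\Psi(\nu)\|_K\le e^{-\lambda}/100$. Then $k\le5\lambda+2$ and*

$$\|\hat\nu-\nu\|_K\le12e^{2\lambda}(5\varepsilon+\eta).$$

*If $H$ has finite support, exact minimization over those $S$ that are carried by the atoms of $H$ achieves $\eta\le e^\lambda\varepsilon$.*

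If $H$ has $n$ atoms, each restricted problem is a linear program with $O(n)$ variables and $O(n^2)$ constraints. Indeed, the measure in (8) then has $O(n^2)$ possible atoms, and its norm is the maximum minus the minimum of its distribution function. The numbers of variables and constraints do not depend on the range or spacing of the data, and there is no grid or bandwidth to choose.

We give three applications of Theorems 1 and 3, in each case with intensity less than $R$. Suppose first that a fraction $p$ of an independent sample from $Q$ on $\mathbb R$ has been altered in an arbitrary way, and let $H_n$ be the resulting empirical distribution. By (6) and the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)],

$$\|\Lambda(H_n)-\nu\|_K\le3L\Big(p+\sqrt{2\log(2/\alpha)/n}\Big)$$

with probability at least $1-\alpha$. This is a finite sample confidence band, valid on the whole line and for every claim distribution. That minimum distance functionals convert a modulus of continuity into robustness is a principle of Donoho and Liu (1988); Theorem 1 supplies the modulus.

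Second, suppose that each claim affects $d$ lines of business. The rectangles have Vapnik–Červonenkis dimension $2d$, so the empirical distribution of an independent sample has expected error $O(\sqrt{d/n})$ over this class. By Theorem 1(a) the jump measure is estimated at the same rate, with a constant that depends on $R$ only.

Third, let the data be a stationary sequence with marginal distribution $Q$ on $\mathbb R$, such as totals over overlapping periods. Ergodicity alone gives uniform consistency, by (6) and the Glivenko–Cantelli theorem. Any limit theorem for the empirical process with a tight limit in $D_0$ transfers by (7), whether or not the limit is Gaussian.

As for Theorem 2, condition (i) holds for all Poisson, negative binomial and Neyman type A counts. For binomial counts with at least two trials and success probability $p>0$, the only critical point is $-(1-p)/p$. Decompounding is then Lipschitz precisely when $p<1/2$.

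## 4. Proof of Theorem 1.

From (2) and the exponential series we obtain

$$\|e^\beta-\delta\|\le e^{\|\beta\|_1}\|\beta\|,\qquad\text{and}\qquad\|e^\beta-\delta-\beta\|\le0.6\,\|\beta\|_1\|\beta\|\quad\text{if }\|\beta\|_1\le\tfrac12. \tag{9}$$

The exponential can therefore be inverted on pieces of small total variation. The task is to divide a measure into such pieces while keeping control of their exponentials.

We begin with part (b). On a half-space the division is provided by exponential tilting, a familiar device in this area [Grübel and Hermesmeier (1999), Buchmann and Grübel (2003)]. We use the whole path of tilts, which has finite length in total variation.

**LEMMA 6.** *Let $\mathcal A$ be admissible and closed under intersection with slabs. If $\mu$ is concentrated on $\{x:u\cdot x>0\}$, then*

$$\|\mu\|\le4(1+2\|\mu\|_1)\,\|e^\mu-\delta\|.$$

**PROOF.** Assume $\mu\ne0$ and put $\varepsilon=\|e^\mu-\delta\|$. Let $f_\tau(x)=e^{-\tau u\cdot x}1_{\{u\cdot x>0\}}$, with $f_\infty=0$, and let $\mu_\tau=f_\tau\mu$. Tilting respects convolution on the half-space, so

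$$\rho_\tau:=e^{\mu_\tau}-\delta=f_\tau(e^\mu-\delta).$$

By (3), $\|\rho_\tau\|\le\varepsilon$.

The function $\tau\mapsto\|\mu_\tau\|_1$ decreases continuously from $\|\mu\|_1$ to 0, and $\|\mu_\tau-\mu_{\tau'}\|_1=\|\mu_\tau\|_1-\|\mu_{\tau'}\|_1$ for $\tau<\tau'$. Hence there are $0=\tau_0<\dots<\tau_k=\infty$, with $k\le1+2\|\mu\|_1$, such that each $\beta_j=\mu_{\tau_{j-1}}-\mu_{\tau_j}$ has $\|\beta_j\|_1\le1/2$. From $e^{\beta_j}\star(\delta+\rho_{\tau_j})=\delta+\rho_{\tau_{j-1}}$ we get

$$e^{\beta_j}-\delta=\rho_{\tau_{j-1}}-e^{\beta_j}\star\rho_{\tau_j}.$$

Now (9) gives $0.7\|\beta_j\|\le(1+e^{1/2})\varepsilon$, so $\|\beta_j\|\le4\varepsilon$. Since $\mu=\sum_j\beta_j$, the lemma follows. □

The two-sided case is reduced to this one by the rearrangement used to prove uniqueness of Wiener–Hopf factors [Feller (1971), Chapter XVIII].

**PROOF OF THEOREM 1(b).** Put $\varepsilon=\|\Psi(\nu)-\Psi(\nu')\|$. Neither measure has an atom at zero, so by Fubini's theorem there is a $u$ such that $|\nu|+|\nu'|$ does not charge $\{u\cdot x=0\}$. Let $\nu_\pm$ and $\nu'_\pm$ be the restrictions to $\{\pm u\cdot x>0\}$, and let $\mu_\pm=\nu_\pm-\nu'_\pm$. The total variations of the four restrictions add up to at most $2\lambda$. Interchanging $\nu$ and $\nu'$ if necessary, we may assume that $\|\nu'_+\|_1+\|\nu_-\|_1\le\lambda$.

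With $s=\nu(\mathbb R^d)$ and $s'=\nu'(\mathbb R^d)$,

$$e^{-\nu'_+-\nu_-}\star\big(\Psi(\nu)-\Psi(\nu')\big)=e^{-s}e^{\mu_+}-e^{-s'}e^{-\mu_-}. \tag{10}$$

The left-hand side has norm at most $e^\lambda\varepsilon$. The restrictions of the right-hand side to the two open half-spaces are $e^{-s}(e^{\mu_+}-\delta)$ and $-e^{-s'}(e^{-\mu_-}-\delta)$. Since $s,s'\le\lambda$, (3) yields

$$\|e^{\mu_+}-\delta\|\le e^{2\lambda}\varepsilon,\qquad\|e^{-\mu_-}-\delta\|\le e^{2\lambda}\varepsilon.$$

We apply Lemma 6 to $\mu_+$ and to $-\mu_-$. As $\|\mu_+\|_1+\|\mu_-\|_1\le2\lambda$, this gives $\|\nu-\nu'\|\le4(2+4\lambda)e^{2\lambda}\varepsilon$. □

For rectangles a generic direction $u$ is not available, and treating the coordinates one after another would give a constant that grows with $d$. Instead we remove a fixed amount of mass at a time, starting with the largest jumps. The tool is the identity behind the recursion of Panjer (1981). Induction on the total variation is also the scheme of proofs of the idempotent theorem; see Green and Sanders (2008).

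**LEMMA 7.** *Let $\mathcal A$ be admissible, let $\mu$ be a complex measure with $\|\mu^\circ\|_1>1/4$, and put $\varepsilon=\|e^\mu-\delta\|$. There is a measure $\sigma$ with $\sigma(\{0\})=0$ such that*

$$\|\sigma\|\le4\varepsilon,\qquad\|(\mu-\sigma)^\circ\|_1\le\|\mu^\circ\|_1-\tfrac18,\qquad\|e^{\mu-\sigma}-\delta\|\le7\varepsilon.$$

**PROOF.** Let $V_i=\{x:x_1=\dots=x_{i-1}=0\}$, so that $V_1=\mathbb R^d$ and $V_{d+1}=\{0\}$. For $1\le i\le d$ and $\ell>0$ consider

$$\theta(x)=1-1_{V_i}(x)\big(1-|x_i|/\ell\big)^+,\qquad g(x)=\operatorname{sign}(x_i)\min\{1,\ell/|x_i|\},$$

with $g(x)=0$ if $x_i=0$. The number $t=\|\theta\mu\|_1$ is continuous in $\ell$. It tends to $|\mu|(V_i^c)$ as $\ell\to\infty$ and to $|\mu|(V_{i+1}^c)$ as $\ell\to0$. As $i$ and $\ell$ vary, it therefore takes all but finitely many values in $(0,\|\mu^\circ\|_1)$. Fix $i$ and $\ell$ with $1/5\le t\le1/4$.

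Both $\theta$ and $g$ vanish at the origin and are bounded by 1 in absolute value. Each is a difference of two functions of the kind in (3), so multiplication by either at most doubles $\|\cdot\|$.

Let $\alpha$ be the restriction of $\mu$ to $V_i\cap\{|x_i|\le\ell\}$, and put $\beta=\mu-\alpha$ and $\dot\alpha=(x_i/\ell)\alpha$. Then

$$\theta\mu=g\dot\alpha+\beta,\qquad\theta\beta=\beta,\qquad\|\dot\alpha\|_1+\|\beta\|_1=t.$$

The powers of $\alpha$ satisfy $(x_i/\ell)\alpha^{\star n}=n\,\dot\alpha\star\alpha^{\star(n-1)}$. They are concentrated on $V_i$, where $\theta(x)=g(x)x_i/\ell$. Multiplying by $g/n!$ and summing gives Panjer's identity in the form

$$\theta e^\alpha=g(\dot\alpha\star e^\alpha).$$

Put $\rho=e^\alpha-e^{-\beta}=e^{-\beta}\star(e^\mu-\delta)$, so that $\|\rho\|\le e^{1/4}\varepsilon$. Substituting $e^\alpha=e^{-\beta}+\rho$ in the identity, we find

$$\sigma:=g(\dot\alpha\star e^{-\beta})-\theta e^{-\beta}=\theta\rho-g(\dot\alpha\star\rho). \tag{11}$$

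Clearly $\sigma(\{0\})=0$. The second expression in (11) gives

$$\|\sigma\|\le(2+2t)e^{1/4}\varepsilon\le4\varepsilon.$$

The first expression, together with $\theta\delta=0$, gives

$$\sigma-\theta\mu=g\big(\dot\alpha\star(e^{-\beta}-\delta)\big)-\theta\big(e^{-\beta}-\delta+\beta\big).$$

With $b=\|\beta\|_1$ it follows that

$$\|\sigma-\theta\mu\|_1\le(t-b)(e^b-1)+(e^b-1-b)\le t(e^b-1)\le0.3\,t.$$

Consequently $\|\sigma\|_1\le1.3\,t<1/3$, and

$$\|(\mu-\sigma)^\circ\|_1\le\|(1-\theta)\mu^\circ\|_1+0.3\,t=\|\mu^\circ\|_1-0.7\,t\le\|\mu^\circ\|_1-\tfrac18.$$

Finally, $e^{\mu-\sigma}-\delta=e^{-\sigma}\star(e^\mu-\delta)+(e^{-\sigma}-\delta)$. By (2) and (9) this has norm at most $e^{1/3}(\varepsilon+4\varepsilon)\le7\varepsilon$. □

**PROPOSITION 8.** *For every admissible $\mathcal A$ and every complex measure $\mu$,*

$$\|\mu^\circ\|\le5\exp(16\|\mu^\circ\|_1)\,\|e^\mu-\delta\|.$$

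**PROOF.** Put $\varepsilon=\|e^\mu-\delta\|$, and suppose first that $\beta=\mu^\circ$ has $\|\beta\|_1\le1/4$. The measure $\rho=e^{\mu(\{0\})}\delta-e^{-\beta}=e^{-\beta}\star(e^\mu-\delta)$ has norm at most $e^{1/4}\varepsilon$, and

$$\beta=\rho^\circ+(e^{-\beta}-\delta+\beta)^\circ.$$

By (2) and (9), $\|\beta\|\le2e^{1/4}\varepsilon+0.3\|\beta\|$. Hence $\|\beta\|\le4\varepsilon$.

In general, this case is reached after $k\le8\|\mu^\circ\|_1$ applications of Lemma 7. The $j$th piece removed has norm at most $4\cdot7^{j-1}\varepsilon$, and what is left of $\mu^\circ$ has norm at most $4\cdot7^k\varepsilon$. The sum of these bounds is at most $5\cdot7^k\varepsilon$, and $7<e^2$. □

**PROOF OF THEOREM 1(a).** Let $\mu=\nu-\nu'-(\nu-\nu')(\mathbb R^d)\delta$. Then $\mu^\circ=\nu-\nu'$ has total variation at most $2\lambda$, and

$$e^\mu-\delta=\Psi(-\nu')\star\big(\Psi(\nu)-\Psi(\nu')\big).$$

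Proposition 8 gives (4) with the constant $5e^{32\lambda}e^{2\lambda}$. □

Part (c) will follow from the analysis of the algorithm.

**PROOF OF PROPOSITION 5.** Let $Q=\Psi(\nu)$, so that $Q_\tau=e^{-\lambda}e^{\nu_\tau}$. By (3), $\|H_\tau-Q_\tau\|_K\le\varepsilon$ for all $\tau\in[0,\infty]$. Put

$$h(\tau)=H_\tau(\mathbb R),\qquad q(\tau)=Q_\tau(\mathbb R)=\exp\big(\nu_\tau(\mathbb R)-\lambda\big).$$

Then $|h-q|\le\varepsilon\le q/100$, and so $|\log h-\log q|\le0.011$. At $\tau=\infty$ this gives $k\le5\lambda+2$.

Each step from $\tau_{j-1}$ to $\tau_j$ lowers $\log h$ by at most $1/5$. The nonnegative measure $\beta_j=\nu_{\tau_{j-1}}-\nu_{\tau_j}$ therefore has mass less than $1/4$. It follows that $S_j=e^{\beta_j}-\delta$ is feasible in (8), and that

$$\beta_j=\log(\delta+S_j),\qquad Q_{\tau_{j-1}}=(\delta+S_j)\star Q_{\tau_j}.$$

For every feasible $S$, the value $r_j(S)$ differs from $\|(S-S_j)\star Q_{\tau_j}\|_K$ by at most $5\varepsilon/2$. Using this for $S_j$ and for $\hat S_j$, we get

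$$\|(\hat S_j-S_j)\star Q_{\tau_j}\|_K\le5\varepsilon+\eta.$$

The inverse $e^\lambda e^{-\nu_{\tau_j}}$ of $Q_{\tau_j}$ has total variation at most

$$e^{2\lambda}q(\tau_j)\le1.02\,e^{2\lambda}e^{-(j-1)/5}.$$

By (2) and the logarithmic series, $S\mapsto\log(\delta+S)$ is 2-Lipschitz for $\|\cdot\|_K$ on $\{\|S\|_1\le1/2\}$. Since $\nu=\sum_j\beta_j$,

$$\|\hat\nu-\nu\|_K\le2.04\,e^{2\lambda}(5\varepsilon+\eta)\sum_{j\ge1}e^{-(j-1)/5}\le12e^{2\lambda}(5\varepsilon+\eta).$$

Now let $H$ have finite support. Its atoms divide $(0,\infty)$ into open gaps, each of $Q$-measure at most $\varepsilon$. As $0\le S_j\le e^\nu=e^\lambda Q$, each gap has $S_j$-measure at most $e^\lambda\varepsilon$. Move the mass of $S_j$ in each bounded gap to the right endpoint, and delete the mass in the unbounded gap. The distribution function of $S_j$ changes by amounts in $[-e^\lambda\varepsilon,0]$, so the new measure is within $e^\lambda\varepsilon$ of $S_j$ in $\|\cdot\|_K$. The restricted minimum is thus at most $r_j(S_j)+e^\lambda\varepsilon$. The argument above used only the inequality $r_j(\hat S_j)\le r_j(S_j)+\eta$, so the error bound holds with $\eta=e^\lambda\varepsilon$. The last assertion of the proposition is to be understood in this sense, with the optimization error measured against $r_j(S_j)$ rather than against the unrestricted infimum. □

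**PROOF OF THEOREM 1(c).** Let $\nu,\nu'\ge0$ be measures on $(0,\infty)$ with mass at most $\lambda$. Put $H=\Psi(\nu')$ and $\varepsilon=\|H-\Psi(\nu)\|_K$. For this $H$ the criterion (8) vanishes at the feasible point $\exp(\nu'_{\tau_{j-1}}-\nu'_{\tau_j})-\delta$. Thus $\nu'$ is a possible output with $\eta=0$.

If $\varepsilon\le e^{-\lambda}/100$, Proposition 5 gives $\|\nu-\nu'\|_K\le60e^{2\lambda}\varepsilon$. Otherwise

$$\|\nu-\nu'\|_K\le\lambda\le100\lambda e^\lambda\varepsilon\le60e^{2\lambda}\varepsilon.$$

The lower bound is a special case of Lemma 9 below. □

## 5. Proof of Theorem 2.

We first show that (i) implies (ii). The argument is a form of the determinant trick from commutative algebra. It produces a measure that is nearly idempotent. The only idempotent measures on $\mathbb R^d$ are 0 and $\delta$, and Proposition 8 serves as a stable version of this fact.

Let $W$ be the Banach algebra of power series in $(z,w)\in\mathbb C^k\times\mathbb C^k$ with absolutely summable coefficients. Its characters are the evaluations at points of the closed unit polydisc. By Gelfand theory, finitely many elements of $W$ without a common zero there generate the unit ideal.

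By telescoping, $z^n-w^n=\sum_r(z_r-w_r)p_{n,r}(z,w)$, where $p_{n,r}$ is a sum of $n_r$ monomials. The moment assumption therefore gives

$$\Phi(z)-\Phi(w)=J(z,w)(z-w), \tag{12}$$

where $J$ is an $m\times k$ matrix over $W$ with $J(z,z)=D\Phi(z)$. By (i), the $k\times k$ minors $\Delta_s$ of $J$ and the functions $z_r-w_r$ have no common zero. Hence there are $A_s,B_r\in W$ with

$$1=\sum_sA_s\Delta_s+F,\qquad F=\sum_rB_r\,(z_r-w_r).$$

Let $I$ be the ideal of all sums $\sum_jf_j\,(\Phi_j(z)-\Phi_j(w))$ with $f_j\in W$. Cramer's rule applied to (12) shows that $\Delta_s\,(z_r-w_r)\in I$ for all $s$ and $r$. Thus

$$(1-F)(z_r-w_r)\in I\qquad\text{for all }r, \tag{13}$$

and consequently $F(1-F)\in I$. The function $(e^{2\pi\mathrm i\zeta}-1)/(\zeta(1-\zeta))$ is entire, so also

$$\exp(2\pi\mathrm iF)-1\in I. \tag{14}$$

Now take tuples $P,P'$ and put $\varepsilon=\max_j\|\Phi_j(P)-\Phi_j(P')\|$. Substitution of $(P,P')$ for $(z,w)$ is a contractive homomorphism from $W$ to the measure algebra. By (2), each $f\in I$ satisfies $\|f(P,P')\|\le C_f\varepsilon$, with $C_f$ independent of $d$, $\mathcal A$, $P$ and $P'$. In the rest of this argument $C$ denotes constants that depend on $\Phi$ only.

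Let $\kappa=F(P,P')$. Then $\|\kappa\|_1\le C$, and $\|e^{2\pi\mathrm i\kappa}-\delta\|\le C\varepsilon$ by (14). Proposition 8 gives $\|\kappa^\circ\|\le C\varepsilon$. Each $P_r-P'_r$ has total mass zero, and hence so has $\kappa$. Therefore $|\kappa(\{0\})|=|\kappa^\circ(\mathbb R^d)|\le C\varepsilon$, and $\|\kappa\|\le C\varepsilon$. By (13),

$$\|P_r-P'_r\|\le\|(\delta-\kappa)\star(P_r-P'_r)\|+2\|\kappa\|\le C\varepsilon.$$

This proves (ii).

It is clear that (ii) implies (iii). The remaining implication is contained in the next lemma, where $|\cdot|_\infty$ is the maximum norm.

**LEMMA 9.** *If (iii) holds with constant $L$, then $|v|_\infty\le2L\,|D\Phi(z)v|_\infty$ for all $v\in\mathbb C^k$ and all $z$ in the closed unit polydisc.*

**PROOF.** Every point of the closed unit disc is the midpoint of two points of the unit circle. So there are distributions $P_r$ on $(0,\infty)$ with $\int e^{-\mathrm i\pi x}P_r(dx)=z_r$. After multiplying $v$ by a constant of modulus one, we may assume that one of its components equals $|v|_\infty$.

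Let $\chi(x)=(1-|x-2|)^+$. For $N\in\mathbb N$ let $\mu_r$ be the signed measure with distribution function

$$x\mapsto\chi(x/N)\operatorname{Re}(v_re^{\mathrm i\pi x}).$$

It is carried by $[N,3N]$ and has total mass zero. Evaluation at $x=2N$ shows that $\max_r\|\mu_r\|_K\ge|v|_\infty$.

The positive and negative parts $\mu_r^\pm$ have a common mass $c_r$. For small $t>0$ the measures $P_r^\pm=(1-tc_r)P_r+t\mu_r^\pm$ are distributions on $(0,\infty)$, and $P_r^+-P_r^-=t\mu_r$. Apply (5) and (12) to $P^+$ and $P^-$, divide by $t$, and let $t\to0$. By dominated convergence in the power series, $J(P^+,P^-)\to D\Phi(P)$ in total variation. We obtain

$$|v|_\infty\le L\max_j\Big\|\sum_r\kappa_{jr}\star\mu_r\Big\|_K,\qquad\kappa_{jr}=(\partial_r\Phi_j)(P).$$

The measure $\kappa_{jr}$ is real, and $\int e^{-\mathrm i\pi y}\kappa_{jr}(dy)=\partial_r\Phi_j(z)$. The distribution function of $\sum_r\kappa_{jr}\star\mu_r$ therefore differs from

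$$\chi(x/N)\operatorname{Re}\big((D\Phi(z)v)_j\,e^{\mathrm i\pi x}\big)$$

by at most $\sum_r|v_r|\int\min\{1,|y|/N\}\,|\kappa_{jr}|(dy)$, uniformly in $x$. This tends to 0 as $N\to\infty$. Since $\|\cdot\|_K$ is at most twice the supremum norm of the distribution function, the assertion follows. □

To obtain the lower bound in Theorem 1(c), take $\Phi(z)=e^{\lambda(z-1)}$. If (4) holds with constant $L_0$ for all measures $\lambda P$ with $P$ a distribution on $(0,\infty)$, then (iii) holds with $L=L_0/\lambda$. Since $\Phi'(-1)=\lambda e^{-2\lambda}$, Lemma 9 gives $L_0\ge e^{2\lambda}/2$.

## 6. Proofs of Theorems 3 and 4.

Here it matters that Theorem 1 covers signed measures. Every perturbation of $Q$ with total mass zero and small total variation stays in $\Psi(\mathcal N_R)$, and on such perturbations the inverse is a logarithmic series, as in Lemma 3 of Buchmann and Grübel (2003). The rest of a general perturbation is handled by (6).

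**LEMMA 10.** *Let $\Lambda$ be a decompounding functional, and let $Q=\Psi(\nu)$ with $\nu\in\mathcal N_R$, $\|\nu\|_1<R$. Let $\sigma$ be a real measure with total mass zero and*

$$\|\sigma\|_1\le\tfrac12e^{-2R}\min\{1,R-\|\nu\|_1\}.$$

*Then, for all $h\in\ell^\infty(\mathcal A)$,*

$$\|\Lambda(Q+h)-\nu-T_\nu\sigma\|\le3L\|h-\sigma\|+2e^{4R}\|\sigma\star\sigma\|.$$

**PROOF.** Let $\xi=\Psi(-\nu)\star\sigma$, so that $\|\xi\|_1\le1/2$. The measure $\beta=\log(\delta+\xi)$ has total mass zero, and $\|\beta\|_1\le2\|\xi\|_1\le R-\|\nu\|_1$. Hence $\nu+\beta^\circ\in\mathcal N_R$, and

$$\Psi(\nu+\beta^\circ)=Q\star e^\beta=Q+\sigma.$$

By (6), $\|\Lambda(Q+h)-\nu-\beta^\circ\|\le3L\|h-\sigma\|$. Moreover $T_\nu\sigma=\xi^\circ$, and

$$\|\beta^\circ-\xi^\circ\|\le2\|\xi\star\xi\|\sum_{j\ge2}\frac{2^{2-j}}{j}\le2e^{4R}\|\sigma\star\sigma\|.\qquad\square$$

**PROOF OF THEOREM 3.** For existence we use the extension formula of McShane (1934) in each coordinate:

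$$\Lambda(H)(A)=\inf_{\nu\in\mathcal N_R}\big\{\nu(A)+L\|H-\Psi(\nu)\|\big\}.$$

This defines an $L$-Lipschitz map of $\ell^\infty(\mathcal A)$ into itself. By (4) it satisfies $\Lambda(\Psi(\nu))=\nu$ on $\mathcal N_R$, and (6) follows.

Now let $\Lambda$ be any decompounding functional. By (6), $\Lambda(Q)=\nu$. Let $t_n\to0$ with $t_n\neq0$, and let $h_n\to h\in D_0$. Given $\eta>0$, choose a real measure $\sigma$ with total mass zero and $\|h-\sigma\|\le\eta$. For large $n$, Lemma 10 applies to $t_n\sigma$ and $t_nh_n$, and its last term is $O(t_n^2)$. Therefore

$$\limsup_{n\to\infty}\Big\|\frac{\Lambda(Q+t_nh_n)-\nu}{t_n}-T_\nu h\Big\|\le(3L+2e^{2R})\eta.$$

As $\eta$ is arbitrary, the proof is complete. □

For Theorem 4 we need to know that the empirical process is within $O(1/n)$ of a measure with small total variation.

**LEMMA 11.** *Let $c>0$, $m=\lceil16/c^2\rceil$ and $n\ge m$. Let $Q$ be any distribution on $\mathbb R$, and represent the sample as $Y_i=q(U_i)$, with $q$ the quantile function of $Q$ and $U_i$ independent and uniform on $(0,1)$. There is a random real measure $\sigma$ with total mass zero such that*

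$$\|Q_n-Q-\sigma\|_K\le6m/n,\qquad\Pr(\|\sigma\|_1>c)\le m/n.$$

**PROOF.** Taking images under the monotone map $q$ increases neither norm, so we may suppose that $Q$ is uniform. Group the $n+1$ spacings of the sample into consecutive blocks, the $j$th consisting of $m_j$ spacings with $m\le m_j<2m$. Let $\tilde Q$ spread the mass $m_j/(n+1)$ uniformly over the $j$th block, and put $\sigma=\tilde Q-Q$.

At the ends of the blocks the distribution functions of $\tilde Q$ and $Q_n$ differ by at most $1/n$. By monotonicity they differ by at most $(2m+1)/n$ everywhere. This gives the first assertion.

The block lengths are jointly distributed as $\Gamma_j/\Gamma$, where the $\Gamma_j$ are independent gamma variables with shape $m_j$ and scale 1, and $\Gamma=\sum_j\Gamma_j$. In this representation

$$\|\sigma\|_1=\sum_j\Big|\frac{\Gamma_j}{\Gamma}-\frac{m_j}{n+1}\Big|\le\frac2{n+1}\sum_j|\Gamma_j-m_j|.$$

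The right-hand side has mean at most $2/\sqrt m\le c/2$ and variance at most $4/(n+1)$. Chebyshev's inequality gives the second assertion. □

We also use the maximal inequality for degenerate $U$-processes [Nolan and Pollard (1987); de la Peña and Giné (1999), Chapter 5]. If $\mathcal C$ is a countable Vapnik–Červonenkis class of symmetric Borel subsets of $\mathbb R^2$, and the $Y_i$ are independent with law $Q$, then

$$E\sup_{B\in\mathcal C}\Big|\sum_{1\le i\ne j\le n}\big((\delta_{Y_i}-Q)\otimes(\delta_{Y_j}-Q)\big)(B)\Big|\le Cn,$$

where $C$ depends only on the dimension of the class. Apply this to the nested half-planes $\{x+y\le t\}$ with $t$ rational. The $n$ omitted diagonal terms are each bounded by 2, so

$$E\big\|(Q_n-Q)^{\star2}\big\|_K\le C/n \tag{15}$$

with an absolute constant.

**PROOF OF THEOREM 4.** Write $h=Q_n-Q$, and let $X$ be the norm in the theorem. By (6),

$$X\le(3L+2e^{2R})\|h\|_K\le3L+2e^{2R}. \tag{16}$$

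Put $c=e^{-2R}/2$ and $m=\lceil16/c^2\rceil$. For $n<m$, (16) is sufficient.

For $n\ge m$ take $\sigma$ from Lemma 11. (A Borel change of variables between Euclidean spaces does not affect outer expectations.) On the event $\|\sigma\|_1\le c$, the identity $\sigma\star\sigma-h\star h=(\sigma+h)\star(\sigma-h)$ gives

$$\|\sigma\star\sigma\|_K\le\|h\star h\|_K+3\|h-\sigma\|_K.$$

On this event Lemma 10 yields

$$X\le(3L+2e^{2R}+6e^{4R})\frac{6m}{n}+2e^{4R}\|h\star h\|_K.$$

The complement has probability at most $m/n$, and there we use (16). Taking expectations and applying (15) completes the proof. □

## 7. Comments.

Section 7.1 explains why some geometric condition on the metric is needed. Sections 7.2 and 7.3 treat an unknown drift and the question of positivity. Section 7.4 records what remains open.

**7.1. *The choice of metric.*** Translation invariance alone does not imply (4). Take $\nu=\pi\delta_1$ and $\nu'=\pi\delta_3$. The generating functions $e^{\pi(z-1)}$ and $e^{\pi(z^3-1)}$ agree at the fourth roots of unity. Hence $\Psi(\nu)$ and $\Psi(\nu')$ agree on all Borel sets of period 4, although $\nu$ and $\nu'$ do not. Closure under intersection with rectangles is what removes this ambiguity of the logarithm.

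**7.2. *An unknown drift.*** Let $d=1$, $\gamma>0$ and $\nu,\nu'\in\mathcal N_\lambda$. If $\Psi(\nu)$ is replaced by $\delta_\gamma\star\Psi(\nu)$ in (10), with $u=1$, then the right-hand side has an atom of size $-e^{-s'}$ at zero. The first factor on the left has total variation at most $e^{2\lambda}$, so

$$\|\delta_\gamma\star\Psi(\nu)-\Psi(\nu')\|_K\ge e^{-3\lambda}.$$

Models with different drifts are thus uniformly separated. A minimum distance fit over all drifts and all of $\mathcal N_\lambda$, accurate up to a factor 2, finds the drift exactly once the input error is below $e^{-3\lambda}/3$.

**7.3. *Nonnegative estimates.*** Minimizing $\|H-\Psi(\cdot)\|$ up to a factor 2 over the nonnegative elements of $\mathcal N_R$ produces a genuine jump measure. It satisfies (6) for all nonnegative $\nu\in\mathcal N_R$, so the error bounds derived from (6) in Section 3 remain valid. Lemma 10 uses signed competitors, however, and we do not claim Theorems 3 and 4 for this estimator, or for that of Proposition 5.

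**7.4. *Concluding remarks.*** For bounded intensity, Poisson decompounding is well posed in the metric in which distribution functions are usually estimated. The loss of precision at higher rates, which Buchmann and Grübel saw in their simulations, has a precise worst case counterpart: for positive claims the condition number is $e^{2\lambda}$, up to absolute constants.

We do not know whether the factor $1+2\lambda$ in Theorem 1(b) is necessary for two-sided jumps, and we have not tried to optimize the exponent 34 in part (a). The reduction to linear programs has been carried out only for positive claims on the line.
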